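\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\title{Finding Submodularity Hidden in an Affine Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regard the subsets of an $n$-element set as vectors over $\F$. An \emph{affine transformation} of a set function $f$ is a function $g(p)=f(Ap+b)$ with $A$ invertible. Nakashima, Yamauchi, Kijima and Yamashita showed that an unknown translation $b$ can be undone with $O(n)$ oracle calls if $f$ is strictly submodular. This paper studies the minimization of $g$ when $A$ is unknown as well. The \emph{condition number} $\kappa$ of $f$ is the ratio of its largest to its smallest second difference. We give a randomized algorithm running in $\poly(n,\kappa)$ time, and prove that $\kappa^{\Omega(1)}$ oracle calls are necessary whenever $n^3\le\kappa\le 2^{n^{1/3}}$. Thus the oracle complexity is $\kappa^{\Theta(1)}$ in this range, and strictly submodular functions in general require $2^{\Omega(n^{1/3})}$ calls. The difficulty lies entirely in finding a single column of $A^{-1}$: given any one column, we minimize $g$ in randomized strongly polynomial time. If $f$ is strictly increasing, no column is needed, and the whole map is recovered from polynomially many comparisons.
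\end{abstract}

\section{Introduction}

\subsection{Submodular function and its condition number}

\paragraph{Set function on a binary vector space.}
Let $V=\{1,\dots,n\}$ with $n\ge2$. We identify $X\subseteq V$ with its characteristic vector $(x_1,\dots,x_n)\in\F^n$. Then $X+Y$ is the symmetric difference, $e_i=\{i\}$ is a unit vector, and $\one=V$. For $f\colon 2^V\to\R$ and distinct $i,j\in V$, write
\begin{align*}
\partial_if(X)&=f(X\cup\{i\})-f(X\setminus\{i\}),\\
\Phi_{ij}(X)&=\partial_if(X\setminus\{j\})-\partial_if(X\cup\{j\}).
\end{align*}
The function $f$ is \emph{submodular} if all the second differences $\Phi_{ij}(X)$ are nonnegative, and \emph{strictly submodular} if all are positive. Submodular functions play the role of convex functions on the hypercube~\cite{Lovasz}, and can be minimized in strongly polynomial time from a value oracle~\cite{IFF,Schrijver}.

\paragraph{Condition number.}
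In analogy with smooth strongly convex functions, we define the \emph{condition number} of a strictly submodular function by
\[
\kappa(f)=\frac{\max_{i,j,X}\Phi_{ij}(X)}{\min_{i,j,X}\Phi_{ij}(X)} .
\]
It does not change when $f$ is scaled or a modular function is added, so it puts no bound on the values of $f$. If $f$ takes integer values in $[0,M]$, then $\kappa(f)\le 2M$.

\subsection{Affine transformation of a submodular function}

A convex function stays convex under a change of variables $p\mapsto Ap+b$. Motivated by this fact, Nakashima, Yamauchi, Kijima and Yamashita~\cite{NYKY} asked whether submodularity can be recovered after an unknown change of variables. They studied the symmetric difference transformation $g(X)=f(X+S)$. Undoing it takes exponentially many oracle calls in general, but only $O(n)$ calls if $f$ is strictly submodular.

Their maps are the translations of $\F^n$. The full analogue of the continuous change of variables also has a linear part:
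\[
g(p)=f(Ap+b)\qquad(A\in\mathrm{GL}_n(\F),\ b\in\F^n).
\]
We call the columns $A^{-1}e_1,\dots,A^{-1}e_n$ the \emph{axes} of $g$. Adding the $i$th axis to $p$ inserts or deletes the element $i$ in the hidden set $Ap+b$.

The algorithm of~\cite{NYKY} reads the signs of second differences, and for this it needs all the axes. When $A$ is unknown, we cannot even name two points whose hidden sets are adjacent.

\subsection{Contribution}

This paper deals with the following problem.

\begin{problem}\label{prob}
Given a value oracle of $g(p)=f(Ap+b)$, where the strictly submodular function $f$, the invertible matrix $A$ and the vector $b$ are all unknown, find a minimizer of $g$.
\end{problem}

Let $Q(n,\kappa)$ be the least number of oracle calls with which a randomized algorithm solves Problem~\ref{prob} with probability at least $2/3$ on every instance with $\kappa(f)\le\kappa$. Our main result (Corollary~\ref{cor:main}) is that
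\[
Q(n,\kappa)=\kappa^{\Theta(1)}\qquad\text{for }\ n^3\le\kappa\le2^{n^{1/3}} .
\]
The upper bound is an algorithm that takes $\poly(n,\kappa)$ time for all $n$ and $\kappa$ (Theorem~\ref{thm:kappa}). The lower bound (Theorem~\ref{thm:lower}) shows that strictness, which makes translations easy, does not suffice for affine maps. Problem~\ref{prob} needs $2^{\Omega(n^{1/3})}$ calls even for integer functions with $O(n^{1/3})$-bit values. Randomization is also necessary: a deterministic algorithm needs $2^{\Omega(n)}$ calls already for $\kappa=2$ (Proposition~\ref{prop:det}).

We also show where the difficulty lies. If just \emph{one} axis is given, Problem~\ref{prob} is solvable in randomized strongly polynomial time, with no assumption on $\kappa$ or on the other axes (Theorem~\ref{thm:one}). This rests on an algorithm for finding hidden \emph{monotonicity} (Theorem~\ref{thm:mono}). In particular, for any strictly increasing $f$, polynomially many comparisons determine $A$ and $b$ up to renaming the elements (Corollary~\ref{cor:mono}).

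\subsection{Related works}

\paragraph{Optimization under a hidden affine map.}
Besides~\cite{NYKY}, the closest work is by Berny~\cite{Berny}. He recovers an unknown invertible affine map in polynomial time for the particular function $f(X)=|X|$, whose Fourier spectrum is known and sparse. Like him, we search for large Fourier coefficients with the algorithm of~\cite{GL,KM}. Here $f$ is unknown, its spectrum may be dense, and a large coefficient need not belong to a coordinate. We know of no earlier result on Problem~\ref{prob} with an unknown linear part.

\paragraph{Fourier analysis of submodular and monotone functions.}
Feldman, Kothari and Vondr\'ak~\cite{FKV} used the fact that the degree-two coefficients of a submodular function control the higher ones, in order to learn such functions in known coordinates. The corresponding fact for monotone functions and degree one is classical~\cite{ODonnell}. We use both. The rank bound in Lemma~\ref{lem:key} is an elementary relative of Chang's lemma~\cite{Chang}.

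\paragraph{Lower bounds.}
Our hard function is built from conjunctions with random weights, in the spirit of Talagrand's random DNF~\cite{Talagrand}. Adaptive algorithms are handled by comparing transcript probabilities, as in Patarin's method~\cite{Patarin}. The exponent $1/3$ also appears in the work of Chen, Guo, Li, Lin and Sun~\cite{CGLLS}, who distinguish circuits with a constant number of negations from random functions in time $\exp(\tilde O(n^{1/3}))$.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and tools. Section~\ref{sec:mono} finds hidden monotonicity. Section~\ref{sec:sub} applies this to Problem~\ref{prob}, first with a given axis and then with a bounded condition number. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists what remains open. Two supplemental proofs are in the appendix.

\section{Preliminary: Fourier coefficients in hidden coordinates}\label{sec:prelim}

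\subsection{Sets as linear forms}

Let $P$ be an affine space over $\F$ with affine coordinates $(z_j)$. Let $e_j$ be the vector that changes $z_j$ and no other coordinate. A \emph{face} of $P$ is obtained by fixing some coordinates.

We identify a set $S$ of indices with the linear form $S(u)=\sum_{j\in S}u_j$ on the vectors $u=\sum_j u_je_j$. For a space $H$ of linear forms, $H^\perp$ is the space of vectors on which they all vanish. For $F\colon P\to\R$, put
\[
\chi_S=(-1)^{\sum_{j\in S}z_j},\qquad \widehat F(S)=\E[F\chi_S].
\]
Probabilities and expectations over $P$ refer to the uniform distribution.

The number $|\widehat F(S)|$ depends only on the linear form, and not on the coordinates used to write it. An algorithm can therefore add and evaluate forms, and estimate $|\widehat F(S)|$, without knowing which elements $S$ contains. We analyze all algorithms in the hidden coordinates. In particular, we often name a query point $p$ by its hidden set $X=Ap+b$.

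\subsection{Tools and conventions}

\begin{theorem}[\cite{GL,KM}]\label{thm:GL}
Given $\eta,\delta>0$ and an oracle of $F\colon P\to[-1,1]$, a randomized algorithm finds, with probability at least $1-\delta$, a list containing every form $S$ with $|\widehat F(S)|\ge\eta$. It takes time polynomial in $\dim P$, $1/\eta$ and $\log(1/\delta)$.
\end{theorem}

Each listed $|\widehat F(S)|$ can then be estimated within $\eta$ by sampling. We also use Hoeffding's inequality, and Harris's inequality~\cite{Harris}: two increasing events in $\{0,1\}^m$ satisfy $\Pr[E\cap E']\ge\Pr[E]\Pr[E']$.

Oracle calls, arithmetic operations and comparisons have unit cost. Each randomized subroutine is run with a failure probability so small that, with probability at least $2/3$, none of the polynomially many calls fails. The proofs below assume this event. Some subroutines are tried on several guesses, of which only one need be correct. Every call is cut off at the time bound that holds for a correct guess.

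\section{Finding hidden monotonicity}\label{sec:mono}

Let $P$ have dimension $m$. We call $h\colon P\to\R$ \emph{almost increasing} if $P$ has affine coordinates consisting of \emph{regular} coordinates $z_j$ ($j\in J\neq\emptyset$) and at most one \emph{exceptional} coordinate $z_0$, such that
\[
h(x+e_j)>h(x)\qquad\text{whenever $j\in J$ and $z_j(x)=0$.}
\]
The dependence on $z_0$ is arbitrary. Algorithms know $|J|$ but not the coordinates. They access $h$ only by comparing its values at two points.

\subsection{Key lemma}

\begin{lemma}\label{lem:key}
For an almost increasing $h$, we can compute in randomized $\poly(m)$ time a list of vectors that contains $e_j$ for some $j\in J$.
\end{lemma}

\begin{proof}
We maintain a face $P'$ on which at least one regular coordinate is not fixed, starting from $P'=P$. All indices and Fourier coefficients below refer to $P'$.

\emph{Step 1: a balanced threshold.}
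No value of $h$ is taken on more than half of $P'$, because $h$ differs at the two ends of every edge in a regular direction. Draw a sample whose empirical distribution function is within $1/8$ of that of $h$. Let $t$ be the least sampled value such that at least a quarter of the sample is at most $t$. Then $\Pr[h\le t]\ge1/8$ and $\Pr[h<t]\le3/8$, so $\Pr[h\le t]\le7/8$. Put $F=1$ where $h\le t$, and $F=-1$ elsewhere. The variance of $F$ exceeds $1/3$.

For regular $j$, the function $\Delta_j=(F|_{z_j=0}-F|_{z_j=1})/2$ takes values in $\{0,1\}$. For $S\ni j$, we have
\begin{equation}\label{eq:dom}
\widehat F(S)=\E[\Delta_j\chi_{S\setminus\{j\}}],\qquad
|\widehat F(S)|\le\widehat F(\{j\})=\Pr[\Delta_j=1].
\end{equation}
By Parseval's identity, $\sum_{S\ni j}\widehat F(S)^2=\E[\Delta_j^2]=\widehat F(\{j\})$. Let $a=\max_{S\ne\emptyset}|\widehat F(S)|$. Every nonempty $S$ other than $\{0\}$ contains a regular index, so the variance is at most $ma$. Hence $a\ge1/(3m)$.

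\emph{Step 2: descent.}
Let $\varepsilon=1/(8m)$. Using Theorem~\ref{thm:GL}, we compute
\[
\cM=\{S\ne\emptyset\mid|\widehat F(S)|\ge\theta\}
\]
exactly, for some $\theta\in[(1-\varepsilon)a,a]$. This is possible because only $O(m^2)$ coefficients exceed $a/2$ in absolute value, so $\theta$ can be chosen at distance $1/\poly(m)$ from all their estimates. We also compute a family $\cM'$ of nonempty sets that includes all those with $|\widehat F(S)|\ge(1-3\varepsilon)a$, and only sets with $|\widehat F(S)|\ge(1-4\varepsilon)a$.

Let $H\neq\{0\}$ be the span of $\cM$. By~\eqref{eq:dom}, if $S\in\cM$ contains a regular index $j$, then $\{j\}\in\cM$. If $S$ also contains $0$, then $\{0\}\in H$. Thus $H$ is spanned by singletons, and every coset of $H^\perp$ in $P'$ is a face. If $\dim H^\perp\ge2$, we replace $P'$ by such a coset and return to Step~1. This happens fewer than $m$ times.

\emph{Step 3: the list.}
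Suppose that $\dim H^\perp\le1$. Choose a basis $\cB\subseteq\cM$ of $H$. For each $\cC\subseteq\cB$, at most two vectors $v$ parallel to $P'$ satisfy $\{S\in\cB\mid S(v)=1\}=\cC$. For a sum $T$ of two members of $\cM$, let
\[
\cN_T=\{S\in\cB\mid S+T\in\cM'\}.
\]
We list the vectors for all $\cC$ with $|\cC|\le2$, and for all $\cC$ contained in some $\cN_T$ with $2^{|\cN_T|}\le32m$. This list has polynomial size.

Let $j$ be regular, and let $\cB_j=\{S\in\cB\mid j\in S\}$. We show that $\cB_j$ is one of the families $\cC$, so that $e_j$ is listed. If no member of $\cB_j$ contains another regular index, then $\cB_j\subseteq\{\{j\},\{0,j\}\}$ and we are done. Otherwise some $S_1\in\cB_j$ contains a regular index $l\ne j$. Then $\{j\},\{l\}\in\cM$. Put $T=S_1+\{j\}$.

First, $\cB_j\subseteq\cN_T$. Indeed, let $S\in\cB_j$. By~\eqref{eq:dom}, each of $\chi_{S\setminus\{j\}}$ and $\chi_T$ is constant on all but an $\varepsilon/2$ fraction of the set $\{\Delta_j=1\}$. Their product is constant on all but an $\varepsilon$ fraction of it. Hence $|\widehat F(S+T)|\ge(1-2\varepsilon)\widehat F(\{j\})\ge(1-3\varepsilon)a$.

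Second, $\cN_T$ is small. For $S\in\cN_T$, both $S$ and $S+T$ lie in $\cM'$, and one of them contains $l$. Remove $l$ from that one and call the result $S^\circ$. By~\eqref{eq:dom}, $\chi_{S^\circ}$ is constant on all but a $2\varepsilon$ fraction of $\{\Delta_l=1\}$. As $|\cN_T|\le m$, all these characters are simultaneously constant on at least half of $\{\Delta_l=1\}$. This is a set of measure at least $\widehat F(\{l\})/2\ge1/(8m)$. The forms $S^\circ$ have rank at least $|\cN_T|-2$, since they agree with independent forms modulo $T$ and $\{l\}$. Therefore $2^{2-|\cN_T|}\ge1/(8m)$, as required.
\end{proof}

\subsection{Recognizing a coordinate}

For a vector $u$, let $s_u(x)=0$ if $h(x+u)>h(x)$, and $s_u(x)=1$ otherwise. We say that $u$ \emph{exposes} an affine function $\lambda\colon P\to\F$ if $\lambda(x+u)\ne\lambda(x)$ and $\Pr[s_u\ne\lambda]\le1/200$. For regular $j$, we have $s_{e_j}=z_j$.

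\begin{lemma}\label{lem:expose}
Apart from the regular coordinates, at most one affine function is exposed by any vector. If there is no exceptional coordinate, only regular coordinates are exposed.
\end{lemma}

\begin{proof}
Let $u=\sum_{j\in U}e_j$ expose $\lambda=c+\sum_{j\in S}z_j$. Then $|S\cap U|$ is odd.

Case i) Suppose that $S\cap U$ contains a regular index $j$. When $z_j(x)$ changes from $0$ to $1$, $h(x)$ increases and $h(x+u)$ decreases. So $s_u$ never changes from $1$ to $0$ along such an edge. If $\lambda\ne z_j$, then $\lambda$ does so on at least half of these edges, which gives $\Pr[s_u\ne\lambda]\ge1/4$. Hence $\lambda=z_j$.

Case ii) Suppose that $S\cap U=\{0\}$. Fix the coordinates outside $U$, so that $\lambda$ depends only on $z_0$. Let $y$ be the vector of regular coordinates in $U$, and $\bar y$ its complement. Let $h_0(y)$ and $h_1(y)$ be the values of $h$ at the points with $\lambda=0$ and $\lambda=1$. Both are increasing in $y$. Put $\eta=\Pr[h_1(\bar y)\le h_0(y)]$. We claim that
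\begin{equation}\label{eq:harris}
\Pr[h_1(y)\le h_0(y)]\le2\sqrt\eta .
\end{equation}
We may assume that $\eta<1$. Let $t$ be the largest value with $\Pr[h_0\ge t]>\sqrt\eta$, so that $\Pr[h_0>t]\le\sqrt\eta$. The events $h_0(y)\ge t$ and $h_1(\bar y)\le t$ are increasing, and their intersection has probability at most $\eta$. Harris's inequality gives $\Pr[h_1\le t]\le\sqrt\eta$, and~\eqref{eq:harris} follows.

The mean of $\eta$ over the fixed coordinates is at most $1/100$, so the mean of $2\sqrt\eta$ is at most $1/5$. Thus, on at least $4/5$ of the edges in direction $e_0$, the end with $\lambda=1$ has the strictly larger value of $h$. This conclusion does not involve $u$. Two affine functions satisfying it agree on at least $3/5$ of $P$, and so are equal.
\end{proof}

\subsection{Recovering all regular coordinates}

\begin{theorem}\label{thm:mono}
For an almost increasing $h$, we can compute in randomized $\poly(m)$ time at most $|J|+1$ sets of affine functions, one of which is $\{z_j\mid j\in J\}$. If there is no exceptional coordinate, the first set is correct.
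\end{theorem}

\begin{proof}
We \emph{test} a vector $u$ as follows. Let $\lambda$ be the affine function that agrees with $s_u$ at $m+1$ affinely independent points of $P$. Accept $\lambda$ if $\lambda(x+u)\ne\lambda(x)$ and $\lambda$ agrees with $s_u$ at polynomially many random points of $P$. A regular $e_j$ always yields $z_j$. With high probability, only exposed functions are accepted.

A \emph{run} starts from $Z=\emptyset$ and may have one forbidden function. In each of $|J|$ rounds, it applies Lemma~\ref{lem:key} to the subspace on which all members of $Z$ vanish. It tests the listed vectors, on the whole of $P$, and adds to $Z$ one accepted function that is not forbidden.

Suppose that $Z$ consists of fewer than $|J|$ regular coordinates. Then this subspace is a face on which $h$ is almost increasing, so some regular coordinate is accepted. No accepted function is already in $Z$, since it is not constant on the face.

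Make a first run with nothing forbidden. If it goes wrong, its first wrong choice is the unique extra function of Lemma~\ref{lem:expose}. For each function chosen in the first run, make one further run that forbids it. The run that forbids the extra function is correct.
\end{proof}

\begin{corollary}\label{cor:mono}
Let $f$ satisfy $f(X)<f(Y)$ whenever $X\subsetneq Y$, and let $g(p)=f(Ap+b)$ with $A$ invertible. Then $A$ and $b$ can be found, up to renaming the elements of $V$, in randomized $\poly(n)$ time by comparing values of $g$.
\end{corollary}

\section{Finding hidden submodularity}\label{sec:sub}

\subsection{One axis suffices}

\begin{theorem}\label{thm:one}
Given any one axis of $g$, Problem~\ref{prob} is solvable in randomized $\poly(n)$ time.
\end{theorem}

The proof has two parts. For $i\in V$, we call the set of affine functions $\{x_i+x_j\mid j\ne i\}$ a \emph{folding}. It tells us the bipartition $\{X,V\setminus X\}$ represented by each query point, but not which side is $X$.

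\begin{lemma}\label{lem:fold}
Given one axis, we can compute in randomized $\poly(n)$ time at most $n$ sets of affine functions, one of which is a folding.
\end{lemma}

\begin{proof}
The given axis is some $e_i$ in the hidden coordinates, so we can evaluate $h(X)=f(X)-f(X+e_i)$. If $j\ne i$ and $x_i=x_j$, then
\[
h(X+e_j)-h(X)=\Phi_{ij}(X)>0 .
\]
(This is the sign rule underlying~\cite{NYKY}.) Take the coordinates $z_0=x_i$ and $z_j=x_i+x_j$ for $j\ne i$. The vector $e_j$ changes only $z_j$, so $h$ is almost increasing with exceptional coordinate $z_0$. Apply Theorem~\ref{thm:mono}.
\end{proof}

After renaming the elements, a folding lets us compute the unordered pair of points $\{Z,V\setminus Z\}$ for each $Z\subseteq V$. It also gives the unordered pair of vectors
\[
C_j=\{e_j,\,e_j+\one\}\qquad(j\in V).
\]
This leaves exponentially many candidates for the axes, and they cannot always be told apart (see Section~\ref{sec:remarks}). The next lemma shows that they can be narrowed down whenever minimization requires it.

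\begin{lemma}\label{lem:lift}
If $f$ is submodular and a folding is given, a minimizer can be found in deterministic $\poly(n)$ time.
\end{lemma}

\begin{proof}
Pick one of the two points $\{\emptyset,V\}$. Since $X\mapsto f(V\setminus X)$ is also submodular, we may assume that it is $\emptyset$.

For distinct $l,j\in V$, say that $u\in C_l$ \emph{conflicts with} $w\in C_j$ if
\begin{equation}\label{eq:conflict}
f(Y+u)+f(Y+w)-f(Y)-f(Y+u+w)<0
\end{equation}
for some $Y\in\{Z,V\setminus Z\}$, where $Z=\{1,\dots,l-1\}\setminus\{j,j'\}$ and $j'\in V$. All conflicts are found with $O(n^3)$ oracle calls. The true vector $e_l$ never conflicts with $e_j$, because $Y$ contains both or neither of $l,j$. For the analysis, draw an arc $l\to j$ if $e_l$ conflicts with $e_j+\one$.

Suppose that some $X$ has $f(X)<\min\{f(\emptyset),f(V)\}$. We claim:
\begin{quote}
If $j$ and $j'$, possibly equal, lie on the same side of $\{X,V\setminus X\}$, then some $l$ on the other side has arcs to both.
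\end{quote}
First let $j,j'\notin X$. Put
\[
Z_l=\{1,\dots,l-1\}\setminus\{j,j'\},\qquad Z_l'=\{l+1,\dots,n\}\setminus\{j,j'\}.
\]
Build $X$ by inserting its elements in increasing order, and again in decreasing order. Submodularity gives
\[
0>2\bigl(f(X)-f(\emptyset)\bigr)\ge\sum_{l\in X}\bigl(\partial_lf(Z_l)+\partial_lf(Z_l')\bigr).
\]
Choose $l\in X$ whose term is negative. The set $W=V\setminus(Z_l\cup\{j,l\})$ contains $Z'_l$, so $\partial_lf(Z_l)+\partial_lf(W)<0$. This is exactly~\eqref{eq:conflict} with $Y=Z_l$, $u=e_l$ and $w=e_j+\one$. Hence $l\to j$, and by symmetry $l\to j'$. If $j,j'\in X$, apply the same argument to the function $f(V\setminus\,\cdot\,)$ and the set $V\setminus X$. It gives~\eqref{eq:conflict} with $Y=V\setminus Z_l$. The claim is proved.

Consider a strongly connected component with no entering arc. By the claim with $j=j'$, it meets both sides of the bipartition. Two such components would contain elements $j,j'\notin X$ respectively, and their common in-neighbor would belong to both. So there is only one such component. Hence some element $l^*$ reaches every element by a directed path.

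The algorithm tries each of the $2n$ initial choices of an element $l$ and a vector $u_l\in C_l$. As long as a chosen vector conflicts with a member of some $C_j$ for which $u_j$ is not yet chosen, it lets $u_j$ be the other member. Starting from $u_{l^*}=e_{l^*}$, it chooses only true vectors, and it eventually chooses all of them.

For each start that yields a complete choice, we run a strongly polynomial submodular minimization algorithm~\cite{IFF,Schrijver} on $Y\mapsto f(\sum_{j\in Y}u_j)$. We return the best of the resulting points and the two points $\emptyset,V$. If a set $X$ as above exists, one of these runs minimizes $f$ itself. Otherwise $\emptyset$ or $V$ is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Apply Lemma~\ref{lem:lift} to each set produced by Lemma~\ref{lem:fold}, and return the best point found.
\end{proof}

\subsection{Finding an axis}

\begin{theorem}\label{thm:kappa}
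Given $\kappa\ge\kappa(f)$, Problem~\ref{prob} is solvable in randomized $\poly(n,\kappa)$ time.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:one}, it suffices to list $n^2$ vectors that include an axis.

Let $\mu=\min\Phi_{ij}(X)$, so that $\mu\le\Phi_{ij}\le\kappa\mu$. For distinct $i,j\in S$, we have $\widehat f(S)=-\frac14\E[\Phi_{ij}\chi_{S\setminus\{i,j\}}]$. In particular, $\mu/4\le|\widehat f(\{i,j\})|\le\kappa\mu/4$. If $|S|\ge3$, the character has mean zero, so $\Phi_{ij}$ may be replaced by $\Phi_{ij}-\mu\ge0$. This gives
\begin{equation}\label{eq:gap}
|\widehat f(S)|\le|\widehat f(\{i,j\})|-\mu/4\le(1-1/\kappa)\,|\widehat f(\{i,j\})| .
\end{equation}

We choose independent forms $S_1,\dots,S_{n-1}$ greedily. Let $H$ be the span of those chosen so far, and let $a=\max_{S\notin H}|\widehat f(S)|$. The next form is any $S\notin H$ with
\begin{equation}\label{eq:greedy}
|\widehat f(S)|>(1-1/\kappa)\,a .
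\end{equation}

\emph{Finding such a form.}
The pairs $\{i,j\}$ span a space of dimension $n-1>\dim H$. So some pair is outside $H$, and $a\ge\mu/4$. For each $w$ in a basis of $H^\perp$, put $G_w(X)=f(X)-f(X+w)$. Then $\widehat{G_w}(S)$ equals $2\widehat f(S)$ if $S(w)=1$, and $0$ otherwise. Every $S\notin H$ has $S(w)=1$ for some basis vector $w$, and no $S\in H$ does.

The function $\partial_if$ has mean $-2\widehat f(\{i\})$ and varies by at most $n\kappa\mu$. Each $i$ in the support of $w$ has $\{i\}\notin H$. Hence
\[
|G_w|\le n(2a+n\kappa\mu)\le Ka,\qquad\text{where }K=5n^2\kappa .
\]
For some $w$ we have $\E|G_w|\ge2a$, and thus $\Pr[|G_w|\ge a]\ge1/K$. The largest value $B$ of $|G_w|$ over all basis vectors and $\poly(K)$ random points therefore satisfies $a\le B\le Ka$.

Apply Theorem~\ref{thm:GL} to each $G_w/(KB)$, and estimate the listed coefficients, with $\eta=1/(8\kappa K^2)$. This determines the large coefficients of $G_w$ within $a/(8\kappa)$. The form with the largest estimate satisfies~\eqref{eq:greedy} and lies outside $H$.

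\emph{The chosen forms are sparse on average.}
Suppose that a chosen set $S$ has $|S|\ge3$. By~\eqref{eq:gap} and~\eqref{eq:greedy}, all pairs inside $S$ already lie in $H$. As $S\notin H$, the size of $S$ is odd and no singleton of $S$ lies in $H$. After $S$ is added, all its singletons do. Thus the chosen sets of size at least three are pairwise disjoint, and
\[
\sum_t|S_t|\le2(n-1)+n<3n .
\]
Some element $i$ therefore belongs to at most two of the sets $S_t$. We list all vectors $v$ for which at most two of the values $S_t(v)$ equal $1$. There are $2\bigl(1+(n-1)+\binom{n-1}2\bigr)\le n^2$ of them, and $e_i$ is among them.
\end{proof}

\subsection{Remarks on the algorithms}\label{sec:remarks}

\subsubsection{Structured matrices}
Suppose that some column of $A^{-1}$ has at most $d$ nonzero entries. Trying all such vectors in Theorem~\ref{thm:one} solves Problem~\ref{prob} in $n^{d+O(1)}$ time, for any condition number. The case $d=1$ includes every $A$ that is triangular up to unknown permutations of its rows and columns.

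\subsubsection{The sides of a bipartition cannot always be recovered}
Let $f(X)=f(V\setminus X)$ for all $X$, and let $S$ be a set of even size. The invertible linear map $X\mapsto X+S(X)\one$ leaves $f$ unchanged. It replaces $e_j$ by $e_j+\one$ for each $j\in S$. So the ambiguity left by Lemma~\ref{lem:fold} is unavoidable.

\section{Strict submodularity alone is not enough}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $k_0$ such that, for all integers $k$ and $n$ with $k_0\le k\le n^{1/3}$,
\[
Q(n,\,20^kn^2)\ge\lfloor e^{k/1000}\rfloor .
\]
\end{theorem}

We construct a random strictly submodular function whose values at far-apart sets of size near $n/2$ are almost independent and identically distributed. It has an increasing part and a decreasing part. Each part alone would reveal the size of the set, but their sum does not.

Throughout this section, $k$ is large and $q=\lfloor e^{k/1000}\rfloor$. The notation $o(1)$ refers to $k\to\infty$, uniformly in $n\ge k^3$.

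\subsection{The construction}

Let $\xi=1/N^2$, where $N$ is a standard normal variable. This is the L\'evy distribution. For $\lambda>0$, the variable $\lambda^2\xi$ has density
\[
\rho_\lambda(y)=\frac{\lambda}{\sqrt{2\pi}}\;y^{-3/2}e^{-\lambda^2/(2y)}\qquad(y>0).
\]
The distribution is stable~\cite{Feller}: for independent copies $\xi_r$ and numbers $\lambda_r\ge0$,
\begin{equation}\label{eq:stable}
\sum_r\lambda_r^2\,\xi_r\quad\text{has the distribution of}\quad\Bigl(\sum_r\lambda_r\Bigr)^2\xi .
\end{equation}
Standard bounds on $N$ give $\Pr[\xi>y]\le y^{-1/2}$ and $\Pr[\xi<1/k]\le2e^{-k/2}$.

Let $w=n/(32k)$. Call $X$ \emph{central} if $\bigl||X|-n/2\bigr|\le w$. Define $\alpha(t)=0$ for $t\le n/2-w$, and
\[
\alpha(t)=\left(\frac{t-n/2+w}{2w\binom tk}\right)^{2}\qquad\text{for }|t-n/2|\le w .
\]
For $t>n/2+w$, continue $\alpha$ along its tangent line. By this choice,
\begin{equation}\label{eq:balance}
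\sqrt{\alpha(t)}\binom tk+\sqrt{\alpha(n-t)}\binom{n-t}k=1\qquad\text{for }|t-n/2|\le w .
\end{equation}

\begin{lemma}\label{lem:alpha}
The function $\alpha$ is nondecreasing and convex. It satisfies $\alpha(n)\ge2\alpha(n/2+w)$ and $\alpha(n)\binom nk^2\le(1+16k)9^k$.
\end{lemma}

The proof is a short calculation, given in Appendix~\ref{apx:alpha}.

For each $k$-element set $T\subseteq V$, take independent copies $\xi_T$ and $\xi'_T$ of $\xi$. Put $\varepsilon=2^{-k}/n^2$, and define
\begin{gather*}
\phi^+(X)=\alpha(|X|)\sum_{T\subseteq X}\xi_T,\qquad
\phi^-(X)=\alpha(n-|X|)\sum_{T\subseteq V\setminus X}\xi'_T,\\
f(X)=-\phi^+(X)-\phi^-(X)-\varepsilon\,(|X|-n/2)^2 .
\end{gather*}

\begin{lemma}\label{lem:valid}
The function $f$ is strictly submodular, and no central set minimizes it. With probability at least $0.9$, we have $\kappa(f)\le20^kn^2$.
\end{lemma}

\begin{proof}
If $u$ and $v$ are nonnegative, nondecreasing and supermodular, then
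\[
\partial_i(uv)(X)=\partial_iu(X)\,v(X\cup\{i\})+u(X\setminus\{i\})\,\partial_iv(X)
\]
is nondecreasing in $X$, so $uv$ is supermodular. This applies to $\alpha(|X|)$ and the indicator of $T\subseteq X$. Hence $\phi^+$ is supermodular, and by complementation so is $\phi^-$. Writing $\phi=\phi^++\phi^-$, we get
\[
2\varepsilon\le\Phi_{ij}\le2\varepsilon+2\max\phi .
\]

For central $X$, Lemma~\ref{lem:alpha} gives $\phi(V)\ge2\phi^+(X)$ and $\phi(\emptyset)\ge2\phi^-(X)$. Thus $\max\{\phi(V),\phi(\emptyset)\}\ge\phi(X)$. The quadratic term then makes $\emptyset$ or $V$ strictly better than $X$.

Finally, $\max\phi\le\alpha(n)\sum_T(\xi_T+\xi'_T)$. By~\eqref{eq:stable}, the right side is distributed as $4\alpha(n)\binom nk^2\xi$. With probability at least $0.9$, it is at most $400(1+16k)9^k$. In that case $\kappa(f)\le1+\max\phi/\varepsilon\le20^kn^2$.
\end{proof}

\subsection{The values look independent}

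Call a tuple $(X_1,\dots,X_q)$ \emph{generic} if each $X_t$ is central, and both $|X_s\cap X_t|$ and $|V\setminus(X_s\cup X_t)|$ are at most $0.3n$ for all $s\ne t$. Let $\boldsymbol\xi$ be a vector of $q$ independent copies of $\xi$, and let $D=[1/k,\infty)^q$.

\begin{lemma}\label{lem:indep}
For every generic tuple and every measurable $E\subseteq D$,
\[
\Pr\bigl[(-f(X_1),\dots,-f(X_q))\in E\bigr]\ge(1-o(1))\Pr[\boldsymbol\xi\in E].
\]
\end{lemma}

\begin{proof}
Write $-f(X_t)=Y_t+R_t$. Here $Y_t$ collects the terms whose variable $\xi_T$ or $\xi'_T$ occurs in the sums for $X_t$ and for no other $X_s$. The variables $Y_1,\dots,Y_q$ are independent of each other and of $(R_1,\dots,R_q)$.

Since $|X_t|\ge0.45n$, the fraction of $k$-subsets of $X_t$ contained in a given other $X_s$ is at most $(0.3/0.45)^k=(2/3)^k$. The same holds for the complements. Put $\delta=2^{-k/2}\ge q(2/3)^k$. By~\eqref{eq:stable} and~\eqref{eq:balance}, $Y_t$ is distributed as $\lambda_t^2\xi$ for some $\lambda_t\in[1-\delta,1]$. Moreover, $R_t$ is a variable distributed as $(1-\lambda_t)^2\xi$, plus a constant in $[0,\delta]$. Hence all $R_t$ are at most $2\delta$ with probability at least $1-q\sqrt\delta$.

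Condition on such values of $R_1,\dots,R_q$. For $y\ge1/k$ we have $R_t\le y/2$, and so
\[
\frac{\rho_{\lambda_t}(y-R_t)}{\rho_1(y)}
\ge\lambda_t\exp\Bigl(\frac1{2y}-\frac1{2(y-R_t)}\Bigr)
\ge(1-\delta)e^{-2\delta k^2}.
\]
Multiply over $t$ and integrate over $E$. This proves the inequality with the factor $(1-q\sqrt\delta)(1-\delta)^qe^{-2q\delta k^2}=1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $A$ and $b$ uniformly at random, independently of $f$. Consider a deterministic algorithm making fewer than $q$ calls. We may assume that it queries exactly $q$ distinct points, one of which is its output.

For two fixed distinct points, the hidden sets form a uniformly random pair of distinct sets. Let $\mathbf p=(p_1,\dots,p_q)$ be a fixed tuple of distinct points. By Hoeffding's inequality, the tuple $(Ap_t+b)_t$ fails to be generic with probability at most
\[
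2q\,e^{-n/(512k^2)}+2q^2e^{-n/200}=o(1).
\]
This is where we use $n\ge k^3$.

Let $E_{\mathbf p}$ be the set of $y\in\R^q$ such that the algorithm queries $\mathbf p$ when the answers are $-y_1,\dots,-y_q$. These sets partition $\R^q$. The algorithm queries $\mathbf p$ if and only if $(-g(p_t))_t\in E_{\mathbf p}$. Apply Lemma~\ref{lem:indep} for each fixed $A$, $b$ and $\mathbf p$. The probability that the queried hidden sets form a generic tuple is at least
\[
(1-o(1))\sum_{\mathbf p}\Pr\bigl[(Ap_t+b)_t\text{ is generic}\bigr]\,\Pr[\boldsymbol\xi\in E_{\mathbf p}\cap D]
\ \ge\ (1-o(1))\Pr[\boldsymbol\xi\in D].
\]
Since $\Pr[\boldsymbol\xi\in D]\ge1-2qe^{-k/2}$, this probability is $1-o(1)$.

Thus the output is central, and hence not a minimizer, with probability $1-o(1)$. Averaging over its coins, the same holds for a randomized algorithm. But an algorithm that succeeds with probability $2/3$ whenever $\kappa(f)\le20^kn^2$ succeeds here with probability at least $0.6$, by Lemma~\ref{lem:valid}.
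\end{proof}

\begin{corollary}\label{cor:main}
There are constants $c,C>0$ such that, for all sufficiently large $n$ and all $\kappa\ge n^3$,
\[
\min\{\kappa,\,2^{n^{1/3}}\}^{c}\le Q(n,\kappa)\le\kappa^{C}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:kappa}. For the lower bound, apply Theorem~\ref{thm:lower} with $k=\lfloor\log_{20}(\min\{\kappa,2^{n^{1/3}}\}/n^2)\rfloor$.
\end{proof}

\subsection{Remarks on the lower bound}

\subsubsection{Integer values}
The function $\lfloor2f/\varepsilon\rfloor$ is still strictly submodular, since its second differences are at least $4-2$. It has no central minimizer, and its oracle can be simulated from that of $f$. On the event in Lemma~\ref{lem:valid}, its values have $O(k+\log n)$ bits. So the bound $2^{\Omega(n^{1/3})}$ holds for integers of $O(n^{1/3})$ bits. In particular, no algorithm is polynomial in $n$ and the bit length of the values.

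\subsubsection{The role of the modular part}
Adding a large multiple of $|X|$ makes any set function strictly increasing, and then Corollary~\ref{cor:mono} reveals the whole map. Thus the hard instances differ from easy ones only by a modular function. An algorithm cannot add that function, because it does not know $|Ap+b|$.

\subsubsection{Deterministic algorithms}
\begin{proposition}\label{prop:det}
For large $n$, a deterministic algorithm for Problem~\ref{prob} needs at least $\lfloor e^{n/200}\rfloor$ oracle calls, even if $\kappa(f)\le2$.
\end{proposition}

The proof is in Appendix~\ref{apx:det}.

\section{Concluding Remark}\label{sec:concl}

Under an unknown affine map, the cost of minimizing a strictly submodular function is governed by its condition number, and the dependence disappears once a single axis is known.

Our bounds match up to a polynomial only for $\kappa\le2^{n^{1/3}}$. When $\kappa$ is unrestricted, we have the lower bound $2^{\Omega(n^{1/3})}$ but no subexponential algorithm. By Theorem~\ref{thm:one}, such an algorithm need only list subexponentially many vectors that include an axis. We have not tried to optimize the exponents in Corollary~\ref{cor:main}. It is also open whether one can always find, in $\poly(n,\kappa)$ time, an affine change of variables that makes $g$ submodular. Our algorithm lists the true one, up to renaming and complementation, unless $\emptyset$ or $V$ is a minimizer.

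\appendix
\section{Supplemental Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:alpha}}\label{apx:alpha}

For $|t-n/2|\le w$, put
\[
s=t-n/2+w,\qquad \beta(t)=\binom tk^{-2},\qquad \sigma(t)=\sum_{i=0}^{k-1}\frac1{t-i}.
\]
Then $4w^2\alpha=s^2\beta$, $\beta'=-2\sigma\beta$ and $\beta''=(4\sigma^2-2\sigma')\beta\ge0$. Since $t-i\ge n/4$ and $s\le2w$, we have $s\sigma\le2w\cdot4k/n=1/4$. Consequently,
\[
(s^2\beta)'=2s\beta(1-s\sigma)\ge0,\qquad
(s^2\beta)''\ge2\beta(1-4s\sigma)\ge0 .
\]
Both $\alpha$ and $\alpha'$ vanish at $n/2-w$. So $\alpha$ is nondecreasing and convex on the whole line.

Let $t_1=n/2+w$. Convexity, together with $\alpha(n/2-w)=0$ and $n-(n/2-w)\ge4w$, gives $\alpha(n)\ge2\alpha(t_1)$. Also $\alpha(t_1)=\beta(t_1)$ and $\alpha'(t_1)\le\beta(t_1)/w$. Hence
\[
\alpha(n)\le\Bigl(1+\frac n{2w}\Bigr)\beta(t_1)\le(1+16k)\binom{n/2}k^{-2}.
\]
Finally, $\binom nk/\binom{n/2}k\le3^k$, because $(n-i)/(n/2-i)\le3$ for $i\le n/4$. \qed

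\subsection{Proof of Proposition~\ref{prop:det}}\label{apx:det}

Suppose that the algorithm makes fewer than $\lfloor e^{n/200}\rfloor$ calls, and answer $0$ to each. Let $p_1,\dots,p_r$, with $r\le e^{n/200}$, be the distinct points among its queries and its output. We can choose $A$ and $b$ so that the sets $X_t=Ap_t+b$ satisfy
\[
\bigl||X_t|-n/2\bigr|\le n/16,\qquad |X_s+X_t|\ge n/3\quad(s\ne t).
\]
Indeed, by Hoeffding's inequality, a random choice fails with probability at most $2re^{-n/128}+r^2e^{-n/18}<1$. Define
\[
f(X)=-(|X|-n/2)^2+\sum_{t=1}^r(|X_t|-n/2)^2\,\max\Bigl\{0,\,1-\frac{8\,|X+X_t|}n\Bigr\}^2 .
\]
The first term contributes $2$ to every $\Phi_{ij}(X)$. Each summand contributes at most $(n/16)^2\cdot2(8/n)^2=1/2$ in absolute value. The supports of distinct summands are at Hamming distance more than $n/12$, so at most one summand affects any given second difference. Thus $3/2\le\Phi_{ij}\le5/2$, and $\kappa(f)\le2$.

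We have $f(X_t)=0$ for all $t$, so $f$ is consistent with the answers and the output has value $0$. Since $f(\emptyset)=-n^2/4$, the output is not a minimizer. \qed

\end{document}
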